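# The Exact Price of Interpretability in Learning from Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that guide treatment decisions should predict causal effects, and people should be able to inspect them. Kim and Bastani (2019) obtain such models by compressing a blackbox oracle into an interpretable family. They bound the resulting error by 16 times the error of the best interpretable model, plus 32 times the error of the oracle. We determine exactly which pairs of constants any algorithm can achieve. On one side of an explicit curve, the sample size need not depend on the number $N$ of covariate values. On the other side, $N^{1-o(1)}$ samples are necessary. We also find the curve for learners that may return a blackbox, and it is different. With propensities in $[0.1,0.9]$ and no oracle term, a blackbox achieves factor 6, while an interpretable model needs $N^{1-o(1)}$ samples for any factor below 20. When the covariate distribution is known, each guarantee has sample complexity $\Theta(N^{1-1/k})$ for an integer $k$, and requiring interpretability can double $k$.

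## 1 Introduction

A model of individual treatment effects (ITEs) is most useful to a doctor or a judge if they can check it. Such a model usually comes from a small family, so it is misspecified. It is also usually trained on observational data, so it is fit under one distribution and evaluated under another. We ask what these two difficulties cost together.

Kim and Bastani (2019) address both by fitting an interpretable model $\hat f\in\mathcal M$ to the predictions of a blackbox oracle $f^*$. Their main theorem states that

$$\epsilon_{\rm PEHE}(\hat f)\le A\min_{g\in\mathcal M}\epsilon_{\rm RCT}(g)+B\,\epsilon_{\rm RCT}(f^*)+\text{(generalization error)} \tag{1}$$

with $(A,B)=(16,32)$. Here $\epsilon_{\rm PEHE}$ is the squared error in the ITE, and $\epsilon_{\rm RCT}$ is the squared error in the mean outcomes under a randomized controlled trial (RCT). They interpret the constants and the oracle term as the price of having no RCT data, but give no lower bound.

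We compute this price. Suppose that the unknown propensities lie in $[\eta,1-\eta]$. Call a guarantee *dimension-free* if it can be achieved with a sample size independent of the number $N$ of covariate values. For $d$ binary covariates, $N=2^d$.

- **The optimal constants.** We find the dimension-free pairs $(A,B)$ in closed form, for every $\eta$ and $A>4$. All other pairs require $N^{1-o(1)}$ samples. A pair is dimension-free for every $\eta$ exactly when $4/A+8/B\le1$. The oracle term can be dropped exactly when $A\ge 2/\eta$ (if $\eta\le1/4$) or $A\ge4+16(1-2\eta)^2$ (if $\eta\ge1/4$).
- **The cost of interpretability.** We solve the same problem for learners that compete with $\mathcal M$ but may output any function. Some guarantees are dimension-free for these learners, yet need $2^{d-o(d)}$ samples if the output must lie in $\mathcal M$. RCT data admit no such gap.
- **Compression is optimal after calibration.** All the optimal constants are attained by correcting the oracle with the observed outcomes and then compressing its predicted effects.
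- **Known covariate distributions.** Here the sample complexity is $\Theta(N^{1-1/k})$ for an integer $k$ that we characterize. For some guarantees, a blackbox needs $\Theta(n)$ samples and an interpretable model needs $\Theta(\sqrt{nN})$.

**Related work.** Orthogonal learning competes with the best model in a class when the nuisance functions are estimated well (Nie and Wager, 2021; Foster and Syrgkanis, 2023). Dao et al. (2021) apply this view to compression. Structure-agnostic lower bounds give rates in terms of nuisance errors (Balakrishnan et al., 2023; Gu, 2026). Amortila et al. (2024) study how covariate shift amplifies sup-norm misspecification. These works do not determine the constants in (1).

Robins and Ritov (1997) showed that rich covariates can hide confounding from any finite sample. The closest quantitative work is by Zeng et al. (2024). They prove an $(N/(n\log n))^2$ lower bound for the average effect, for which Tan and Syrgkanis (2026) report a matching estimator. They also estimate a variance-weighted effect from $n\gg\sqrt N$ samples when the covariate distribution is known. In our problem the error must be compared with two unknown misspecification errors, with sharp constants, and the output may be constrained. Our separation is analogous to the factors 3 and 2 for proper and improper density estimation (Bousquet et al., 2019).

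We borrow three tools. The first is moment matching, with its link to Chebyshev polynomials (Raskhodnikova et al., 2009; Wu and Yang, 2019). The second is the two-point approach to optimal recovery (Donoho, 1994). The third is multicalibration (Hébert-Johnson et al., 2018).

## 2 Preliminaries

We observe $n$ i.i.d. triples $(X,T,Y_T)$. The covariate $X\sim p$ lies in a set $\mathcal X$ of size $N$, the treatment is $T\in\{0,1\}$, and the potential outcomes are $Y_0,Y_1\in[-1,1]$.

**Assumption 2.1.** We have $(Y_0,Y_1)\perp T\mid X$. The propensity $e(x)=\mathbb P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$ for a known $\eta\in(0,1/2)$.

Put $\rho=1-2\eta$, and define $\theta>0$ by $\cosh\theta=1/\rho$. Let $m=(m_0,m_1)$, where $m_t(x)=\mathbb E[Y_t\mid X=x]$. A *model* is a map $f:\mathcal X\to[-1,1]^2$. For $z\in\mathbb R^2$, write $\tau(z)=z_1-z_0$. The norm $\|\cdot\|$ is that of $L^2(p)$.

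**Definition 2.2.** For a positive semidefinite quadratic form $Q$ on $\mathbb R^2$, let $\epsilon_Q(f)=\mathbb E\,Q(f(X)-m(X))$. The form $\tau^2$ gives $\epsilon_{\rm PEHE}$, and the form $Q_{\rm RCT}(z)=(z_0^2+z_1^2)/2$ gives $\epsilon_{\rm RCT}$.

A learner receives the sample, a finite family $\mathcal M$ of models, and a fixed oracle model $f^*$. It may be randomized. An *interpretable learner* must output a member of $\mathcal M$. A *blackbox learner* may output any model.

**Definition 2.3.** Let $U,V$ be positive semidefinite forms. A learner *achieves $(U,V)$ with slack $\delta$* if, for every $\mathcal M$, $f^*$ and distribution as above, with probability at least $2/3$,

$$\epsilon_{\rm PEHE}(\hat f)\le\min_{g\in\mathcal M}\epsilon_U(g)+\epsilon_V(f^*)+\delta .$$

Inequality (1) is the case $U=AQ_{\rm RCT}$, $V=BQ_{\rm RCT}$. Define

$$\alpha=\min\{U(z):\tau(z)=1\},\qquad D=U+V-\tau^2 .$$

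We assume throughout that $\alpha>1$, so $D$ is positive semidefinite. In (1) this means $A>4$. For $\alpha<1$, interpretable learners already fail when $|\mathcal M|=1$ and $f^*=m$.

## 3 Calibrating and Compressing the Oracle

Consider a group of individuals on which the relevant models are constant. Within this group, $e$ and $m$ may still vary together.

A *local law* $P$ is a finitely supported distribution of $(e,m)\in[\eta,1-\eta]\times\mathbb R^2$. It is *bounded* if $m\in[-1,1]^2$. Write $a=\mathbb E_P\,m$, and for $h\in\mathbb R^2$ let

$$\Psi(P,h)=V(a-h)+\mathbb E_P\,D(m-a).$$

By observing up to $k$ individuals with the same covariate value, we can estimate the mean $o(P)$ of the vector

$$o(e,m)=\big(e^j,\ e^jm_1,\ (1-e)^jm_0\big)_{j=1}^k .$$

**Definition 3.1.** A local law is *$k$-hidden* if $\mathbb E[e^jm_1]=\mathbb E[(1-e)^jm_0]=0$ for $1\le j\le k$. The *cost of hiding an effect* is

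$$\gamma_k=\inf\left\{\frac{\Psi(P,0)}{\tau(a)^2}\ :\ P\text{ is $k$-hidden and }\tau(a)\ne0\right\}.$$

This cost is nondecreasing in $k$, $U$ and $V$. We will compare it with the *threshold*

$$\gamma=\begin{cases}1&\text{for blackbox learners,}\\[2pt] 4\alpha/(\alpha-1)&\text{for interpretable learners.}\end{cases}$$

For a partition $\mathcal Z$ of $\mathcal X$, let $o_{\mathcal Z}=\mathbb E[o(e(X),m(X))\mid\mathcal Z]$. Our algorithm uses a function $c$ supplied by Lemma 4.1. Its tolerances are set in Appendix A.2.

**Algorithm 1.**

1. Round all models to a grid. Let $\mathcal Z$ be the partition into level sets of $f^*$.
2. While refining $\mathcal Z$ by the level sets of some $f,g\in\mathcal M$ noticeably increases the estimate of $\|o_{\mathcal Z}\|^2$, make that refinement.
3. Form the corrected effect $\hat\tau(x)=c(\hat o_{\mathcal Z}(x),f^*(x))$, where $\hat o_{\mathcal Z}$ estimates $o_{\mathcal Z}$.
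4. A blackbox learner returns $(-\hat\tau/2,\hat\tau/2)$. An interpretable learner returns the $f\in\mathcal M$ minimizing $\sum_i(\tau(f(x_i))-\hat\tau(x_i))^2$ on fresh covariates $x_i$.

## 4 Theoretical Guarantees

We show that comparing $\gamma_k$ with $\gamma$ determines the sample complexity of every guarantee. Constants may depend on $U,V,\eta,k$, but never on $N$ or $\mathcal M$.

**Local bound.** If hiding an effect is costly, then the observable moments locate the average effect in a group.

**Lemma 4.1.** *Suppose $\gamma_k\ge\gamma$. For each $\zeta>0$, there are $L<\infty$ and a function $c(o,h)\in[-2,2]$, $L$-Lipschitz in $o\in\mathbb R^{3k}$, such that*

$$\gamma\,\big(c(o(P),h)-\tau(a)\big)^2\le\Psi(P,h)+\zeta$$

*for all bounded local laws $P$ and all $h\in[-1,1]^2$.*

The proof is in Appendix A.1.

**Upper bound.** Calibration turns this local statement into a guarantee for the whole family.

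**Theorem 4.2.** *Suppose $\gamma_k\ge\gamma$. For every $\delta>0$, Algorithm 1 achieves $(U,V)$ with slack $\delta$ from $C_\delta N^{1-1/k}\log(2|\mathcal M|)$ samples. It needs to know $p$ only if $k\ge2$.*

The proof is in Appendix A.2.

**Lower bound.** The same comparison gives a converse.

**Theorem 4.3.** *Suppose $\gamma_k<\gamma$. There are $\delta,c_0>0$ such that, for all large $N$, achieving $(U,V)$ with slack $\delta$ requires*

1. *at least $c_0N^{1-1/(k+1)}$ samples, even if $p$ is known to be uniform;*
2. *at least $N^{1-o(1)}$ samples, if $p$ is unknown.*

*Both bounds hold with $f^*=0$ and a family of two constant models.*

The proof is in Appendix A.3. Define the *order* of a guarantee as $k^*=\min\{k\ge1:\gamma_k\ge\gamma\}$. It is finite by Theorem 5.4 below, since $U\ge\alpha\tau^2$. Applying Theorem 4.2 at $k^*$ and Theorem 4.3 at $k^*-1$ gives our main result.

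**Corollary 4.4.** *Fix a family size $|\mathcal M|\ge2$ and a sufficiently small slack. For either type of learner, the sample complexity is as follows.*

| | $p$ unknown | $p$ known |
|---|---|---|
| $k^*=1$ | $O(1)$ | $O(1)$ |
| $k^*\ge2$ | at least $N^{1-o(1)}$ | $\Theta(N^{1-1/k^*})$ |

**Discussion.** The two types of learner face the same quantity $\gamma_k$. Interpretability only raises the threshold, from $1$ to $4\alpha/(\alpha-1)$. In the upper bound, this increase comes from a triangle inequality in the compression step. The lower bound shows that no other way of selecting an interpretable model avoids it.

With RCT data, $2(2T-1)Y_T$ has conditional mean $\tau(m(X))$. Least squares over $\mathcal M$ then achieves every guarantee considered here from $O(\delta^{-2}\log(2|\mathcal M|))$ samples. The gap between the two learners therefore arises only for observational data.

## 5 Optimal Constants

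**The Kim–Bastani inequality.** Let $U=AQ_{\rm RCT}$ and $V=BQ_{\rm RCT}$, so that $\alpha=A/4$. Put $\beta=B/4$ and

$$\sigma=\alpha+\beta,\qquad G=\sigma+\rho^2(\beta-\gamma),\qquad H=\sigma-1+\rho^2\beta,\qquad \Lambda=\alpha-1+\gamma .$$

**Theorem 5.1.** *The pair $(A,B)$ is dimension-free if and only if $G\ge0$ and*

$$GH\ge\rho^4\alpha\Lambda\qquad\text{or}\qquad\sqrt{\alpha G}+\sqrt{\Lambda H}\ge2\sigma-1 .$$

The proof is in Appendix A.4. For the remaining pairs, the next result gives the order to within one.

**Theorem 5.2.** *For $k\ge0$, let $\bar\gamma_k=\frac B2+\left(\frac{A+B}2-1\right)\sinh^2(k\theta)$. Then $\gamma_k\le\bar\gamma_k$ for $k\ge1$, and $\gamma_{k+1}\ge\bar\gamma_k$ whenever $\bar\gamma_k\ge1$. Hence $k^*\in\{\kappa,\kappa+1\}$, where $\kappa=\min\{k\ge0:\bar\gamma_k\ge\gamma\}$.*

The proof is in Appendix A.5.

**Corollary 5.3.** *For interpretable learners:*

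1. *$(A,B)$ is dimension-free for every $\eta$ if and only if $4/A+8/B\le1$.*
2. *$(A,0)$ is dimension-free if and only if*

$$A\ge\begin{cases}2/\eta&\text{if }\eta\le1/4,\\ 4+16(1-2\eta)^2&\text{if }\eta\ge1/4.\end{cases}$$

The proof is in Appendix A.6. At $A=16$, the coefficient 32 in (1) can therefore be reduced to $32/3$, and no further without a quantitative overlap assumption. It can be reduced to zero exactly when $\eta\ge1/8$.

This improvement requires a different algorithm. With infinite data, the algorithm of Kim and Bastani minimizes $\mathbb E\,Q_{\rm RCT}(f-f^*)$. Let $z=(-1,1)$, $m=0$, $f^*=tz$ and $\mathcal M=\{-sz,(s+2t)z\}$, for small $s,t>0$. The algorithm may return the second model, so (1) forces $4(s+2t)^2\le As^2+Bt^2$. This holds for all such $s,t$ only if $4/A+16/B\le1$.

For the separation in the abstract, take $\eta=0.1$ and $B=0$. Interpretable learners need $A\ge20$. For blackbox learners with $A=6$, we have $G=0.86$, $H=0.5$ and $\alpha=\Lambda=1.5$. Since $\sqrt{1.29}+\sqrt{0.75}>2$, this pair is dimension-free.

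**Measuring every error by PEHE.** One may instead compare $\hat f$ with the best model of the effect. Then all orders have a closed form.

**Theorem 5.4.** *If $U=A\tau^2$ and $V=B\tau^2$, with $A>1$ and $B\ge0$, then*

$$\gamma_k=B+(A+B-1)\sinh^2\!\big(2\lfloor k/2\rfloor\theta\big).$$

The proof is in Appendix A.7. Here $\gamma_1=B$, so the dimension-free interpretable guarantees are those with $1/A+4/B\le1$.

For $B=0$ and even $k$, the condition $\gamma_k\ge\gamma$ becomes

$$A\ge\coth^2(k\theta)\quad\text{(blackbox)},\qquad\qquad A\ge\coth^2(k\theta/2)\quad\text{(interpretable)}.$$

**Corollary 5.5.** *In the setting of Theorem 5.4, let $B=0$ and $A=\coth^2(k\theta)$ for an even $k\ge2$. If $p$ is known, the sample complexity is $\Theta(N^{1-1/k})$ for blackbox learners and $\Theta(N^{1-1/(2k)})$ for interpretable learners.*

## 6 Conclusion

We have found the best possible constants in the guarantee of Kim and Bastani, and isolated the part of the cost that is due to interpretability. Our results concern worst-case finite families at a fixed slack. We have not optimized the dependence on the slack, and Algorithm 1 searches over pairs of models. Whether a few calls to a standard supervised learner can reach the same frontier remains open.

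## A Proofs

### A.1 Proof of Lemma 4.1

Let $r(P,h)=\sqrt{\Psi(P,h)/\gamma}$. Take bounded laws $P,P'$ with $o(P)=o(P')$ and means $a,a'$. Fix $t\in(0,1)$, and put $\Delta=a-a'$ and $z=a-t\Delta$. Define a local law $\tilde P$ as follows:

- with probability $t$, draw $(e,m)\sim P$ and output $(e,(m-z)/t)$;
- otherwise, draw $(e,m)\sim P'$ and output $(e,-(m-z)/(1-t))$.

Both branches have mean $\Delta$. Since $o(P)=o(P')$, the law $\tilde P$ is $k$-hidden. Convexity gives $V(\Delta)\le V(a-h)/t+V(a'-h)/(1-t)$, so

$$\gamma\,\tau(\Delta)^2\le\Psi(\tilde P,0)\le\frac{\Psi(P,h)}{t}+\frac{\Psi(P',h)}{1-t}.$$

Taking the infimum over $t$ gives $|\tau(a)-\tau(a')|\le r(P,h)+r(P',h)$.

Now drop the condition $o(P)=o(P')$. The quantities $o(P)$, $a$ and $r(P,h)$ are continuous functions of $h$ and $\mathbb E_P(o,m,mm^\top)$. The latter vector ranges over the convex hull of a compact set, which is compact. Hence, for any $\zeta'>0$, the distance $|o(P)-o(P')|$ is bounded away from zero on the set where $|\tau(a)-\tau(a')|\ge r(P,h)+r(P',h)+\zeta'$. As $|\tau(a)-\tau(a')|\le4$, some finite $L$ satisfies

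$$|\tau(a)-\tau(a')|\le r(P,h)+r(P',h)+\zeta'+L|o(P)-o(P')|$$

for all bounded $P,P'$ and all $h\in[-1,1]^2$. Define

$$\tilde c(o,h)=\inf_{P'\text{ bounded}}\big\{\tau(a')+r(P',h)+L|o-o(P')|\big\}.$$

This function is $L$-Lipschitz in $o$, and

$$\tau(a)-r(P,h)-\zeta'\le\tilde c(o(P),h)\le\tau(a)+r(P,h).$$

Let $c$ be $\tilde c$ clipped to $[-2,2]$. Since $r$ is bounded, a small enough $\zeta'$ gives the lemma. ∎

### A.2 Proof of Theorem 4.2

**Estimating moments.** Fix a family $\mathcal S$ of subsets of $\mathcal X$ and $\xi>0$. We claim that $C_\xi N^{1-1/k}\log(2|\mathcal S|)$ samples suffice to estimate $p(S)$ and every coordinate of $\mathbb E[\mathbf 1_So]$ to within $2\xi$, for all $S\in\mathcal S$, with probability $0.9$.

For $k=1$, apply Hoeffding's inequality and a union bound to $\mathbf 1_S(X)\,(1,T,TY_T,(1-T)Y_T)$.

For $k\ge2$, $p$ is known. Take a batch of $\mathrm{Poisson}(n_0)$ samples, so that the data at different points are independent. Let $n_x$ count the treated samples at $x$, and let $\bar Y_x$ be their mean outcome (zero if there are none). Write $\lambda_x=n_0p(x)$, and let $(n)_j$ be the falling factorial. Then

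$$W_x=(n_x)_j\,\bar Y_x/\lambda_x^j$$

has mean $e(x)^jm_1(x)$. Conditioning on $n_x$, with $0/0=0$, gives

$$\operatorname{Var}\big((n_x)_j\bar Y_x\big)\le\operatorname{Var}\big((n_x)_j\big)+\mathbb E\big[(n_x)_j^2/n_x\big]\le C(\lambda_x^j+\lambda_x^{2j-1}).$$

The last step holds because both terms are polynomials in the Poisson mean $\lambda_xe(x)$ with powers between $j$ and $2j-1$. Thus $\operatorname{Var}W_x\le C(\lambda_x^{-1}+\lambda_x^{-k})$.

Sum $p(x)W_x$ over those $x\in S$ with $p(x)\ge\xi/N$. The bias is at most $\xi$, and the variance is at most

$$C\big(n_0^{-1}+\xi^{2-k}N^{k-1}n_0^{-k}\big).$$

This is at most $\xi^2/4$ for $n_0=C_\xi N^{1-1/k}$. The other coordinates are handled by replacing $\bar Y_x$ with 1, or by using the control samples. Chebyshev's inequality and the median of $O(\log(2|\mathcal S|))$ batches give the required accuracy with probability $0.95$. By Markov's inequality, the total batch size exceeds 20 times its mean with probability at most $0.05$. This proves the claim.

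**Calibration.** Fix a small $\zeta>0$, take $L\ge1$ and $c$ from Lemma 4.1, and let $\omega=\zeta/L$. Rounding to a grid of mesh $\zeta$ changes each error by $O(\zeta)$. We may therefore assume that $f^*$ and all members of $\mathcal M$ take values in this grid.

Let $J=\lceil3k/\omega^2\rceil$, and consider all partitions generated by $f^*$ and at most $2J+2$ members of $\mathcal M$. Each has a number of cells bounded independently of $N$ and $\mathcal M$. The family $\mathcal S$ of all their cells satisfies $\log(2|\mathcal S|)\le C_\zeta\log(2|\mathcal M|)$.

Estimate $o_{\mathcal Z}$ on each cell by the ratio of the estimates above, clipped to $[-1,1]^{3k}$. On cells of mass at least $\sqrt\xi$, the error is $O(\sqrt\xi)$. The other cells have total mass at most $C_\zeta\sqrt\xi$. So for small enough $\xi$, all these partitions satisfy $\|\hat o_{\mathcal Z}-o_{\mathcal Z}\|\le\omega$, and the plug-in estimate of $\|o_{\mathcal Z}\|^2$ has error at most $\omega^2$.

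In Step 2, refine whenever the estimate increases by more than $3\omega^2$, for at most $J$ rounds. Each refinement increases $\|o_{\mathcal Z}\|^2\in[0,3k]$ by more than $\omega^2$, so the loop ends before reaching that limit. Let $\mathcal Z'$ be the refinement of the final partition by any $f,g\in\mathcal M$. Then

$$\|o_{\mathcal Z'}-o_{\mathcal Z}\|^2=\|o_{\mathcal Z'}\|^2-\|o_{\mathcal Z}\|^2\le5\omega^2.$$

Consequently $\|o_{\mathcal Z'}-\hat o_{\mathcal Z}\|\le4\omega$, and

$$\|c(o_{\mathcal Z'},f^*)-\hat\tau\|\le4\zeta. \tag{2}$$

**Compression.** Let $g$ minimize $\epsilon_U$ over $\mathcal M$. Take $f=\hat f$ for the interpretable learner and $f=g$ for the blackbox learner. Let $a=\mathbb E[m\mid\mathcal Z']$. Any $\mathcal Z'$-measurable model $\phi$ satisfies

$$\epsilon_Q(\phi)=\mathbb E\,Q(\phi-a)+\mathbb E\,Q(m-a).$$

Apply this identity to $g$ and $f^*$. Then apply Lemma 4.1 in each cell, together with (2):

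$$\begin{aligned}
\epsilon_U(g)+\epsilon_V(f^*)&=\mathbb E\,U(g-a)+\mathbb E\big[V(f^*-a)+D(m-a)\big]+\|\tau(m-a)\|^2\\
&\ge\alpha\|\tau(g-a)\|^2+\gamma\|\hat\tau-\tau(a)\|^2+\|\tau(m-a)\|^2-O(\zeta).
\end{aligned}\tag{3}$$

For the blackbox learner, $\gamma=1$, and the second and third terms add up to its PEHE.

For the interpretable learner, $O(\zeta^{-4}\log(2|\mathcal M|))$ fresh covariates ensure $\|\tau(\hat f)-\hat\tau\|\le\|\tau(g)-\hat\tau\|+\zeta$ with probability $0.9$. The triangle inequality then gives

$$\|\tau(\hat f-a)\|\le\|\tau(g-a)\|+2\|\hat\tau-\tau(a)\|+\zeta .$$

Since $(s+2t)^2\le\alpha s^2+\frac{4\alpha}{\alpha-1}t^2$, the right side of (3) is at least $\epsilon_{\rm PEHE}(\hat f)-O(\zeta)$. Taking $\zeta$ to be a small multiple of $\delta$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

**Two models.** Choose a $k$-hidden law $P$ with $\Psi(P,0)<\gamma\tau(a)^2$. Negating $m$ if necessary, assume $\tau(a)>0$. Choose $w$ with $\tau(w)=1$ and $U(w)=\alpha$. Set

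$$F=a,\ \ b=0\quad\text{(blackbox)},\qquad\quad F=a+\frac{2\tau(a)}{\alpha-1}w,\ \ b=\tau(F)\quad\text{(interpretable)}.$$

Define the *margin* of a law as

$$\mathbb E\big[(\tau(m)+b)^2-U(F-m)-V(m)\big].$$

In both cases, the margin of $P$ equals

$$(\tau(a)+b)^2-U(F-a)-\Psi(P,0)=\gamma\tau(a)^2-\Psi(P,0)>0 .$$

**Matching moments.** Let $\Omega=[\eta,1-\eta]\times[-1,1]^2$. Each point of $\mathcal X$ will receive a *type* $(\lambda,e,m)\in[1,\infty)\times\Omega$, where $\lambda$ is its relative mass. The *mirror image* of a type replaces $m$ by $-m$. Consider monomials in the four coordinates

$$\lambda e,\qquad\lambda(1-e),\qquad\lambda em_1,\qquad\lambda(1-e)m_0 .$$

Call a monomial *odd* if mirroring changes its sign. Call a prior on types *$K$-symmetric* if all odd monomials of degree at most $K$ have mean zero. Such a prior and its mirror image agree on all monomials of degree at most $K$.

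We use the following fact. On a fixed finite-dimensional space of odd functions, every linear functional $\ell$ is integration against a finitely supported positive measure of mass $O(\|\ell\|)$. To see this, expand $\ell$ in a fixed basis of point evaluations. Then replace each negative coefficient by a positive one at the mirror point.

*Uniform $p$.* Fix $\lambda=1$, and multiply $m$, $F$ and $b$ by a small $s>0$. The margin is now a positive multiple of $s^2$, and $\mathbb E\,\tau(m)$ is a positive multiple of $s$.

Consider an odd monomial of degree at most $k$. If it is linear in $m$, it is either $m_1$ times a polynomial vanishing at $e=0$, or $m_0$ times a polynomial vanishing at $e=1$. Its mean is zero because $P$ is $k$-hidden. Otherwise, its mean is $O(s^3)$.

By the fact, adding a measure of mass $O(s^3)$ on $\{1\}\times\Omega$ cancels all these means. After normalizing, we have a $k$-symmetric prior $\nu_0$. Fix $s$ small enough that $F\in[-1,1]^2$, and that the margin and $\mathbb E\,\tau(m)$ remain positive. Write the margin of $\nu_0$ as $3\delta$.

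*Unknown $p$.* Fix any $K\ge2$ and a large $R$. The odd monomials of degree at most $K$ are linearly independent on $[1,2]\times\Omega$, because the four coordinates range over a set with nonempty interior. By the fact, some positive measure on this set gives each such monomial $\phi$ the integral

$$-R^{-\deg\phi}\,\mathbb E_{\nu_0}\phi .$$

These values vanish in degree one, so the measure can be taken to have mass $O(R^{-2})$. Multiply its $\lambda$-coordinate by $R$, add it to $\nu_0$, and normalize. The resulting prior is $K$-symmetric, and the added $\lambda$-weighted mass is $O(1/R)$.

In both cases we obtain a finitely supported $K$-symmetric prior $\nu^+$. Its $\lambda$-weighted law of $(e,m)$ has margin at least $2\delta$ and a positive mean effect. In the first case, $K=k$ and $\lambda\equiv1$. In the second, $K$ is arbitrary and $\delta$ does not depend on $K$. Let $\nu^-$ be the mirror image of $\nu^+$.

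**Indistinguishability.** Draw the $N$ types independently, either all from $\nu^+$ or all from $\nu^-$. Let $p(x)\propto\lambda_x$. Given $x$, let $Y_t\in\{-1,1\}$ have mean $m_t(x)$, independently of $T$. Assumption 2.1 holds. Take $\mathcal M=\{F,-F\}$ and $f^*=0$.

Suppose a learner succeeds with $n=\lfloor c_0N^{1-1/(K+1)}\rfloor$ samples. This covers smaller sample sizes, since samples can be ignored. Put $\mu=2n/N$, which tends to zero. Given the types, generate independent Poisson counts for the triples $(x,t,y)$ with means $\mu\pi_{x,t,y}$, where

$$\pi_{x,t,y}=\lambda_x\,\mathbb P(T=t\mid x)\,(1+y\,m_t(x))/2 .$$

The total count has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. Ordering the observations at random and keeping the first $n$ then supplies an i.i.d. sample.

At one point, a count vector $j$ has probability

$$\mathbb E\Big[\exp(-\mu\lambda)\prod_{t,y}\frac{(\mu\pi_{t,y})^{j_{t,y}}}{j_{t,y}!}\Big].$$

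Both $\pi$ and $\lambda=\sum_{t,y}\pi_{t,y}$ are linear in the four coordinates. Expand the exponential. Terms of degree at most $K$ have equal means under the two priors. The absolute values of the terms of degree $d$, summed over $j$, total $(2\mu\lambda)^d/d!$. So the two count distributions at one point are within $C\mu^{K+1}$ in total variation. Over all points, the distance is at most $CN\mu^{K+1}$, which is at most $1/10$ for small $c_0$.

**Reduction to testing.** We show that the learner nevertheless distinguishes the priors.

For an interpretable learner, guess $\nu^+$ if the output is $F$, and $\nu^-$ otherwise. Under $\nu^+$, the law of large numbers shows that

$$\epsilon_{\rm PEHE}(-F)-\epsilon_U(F)-\epsilon_V(0)$$

converges in probability to the margin, which is at least $2\delta$. So, outside an event of probability $o(1)$, a wrong guess violates the guarantee. The case of $\nu^-$ is symmetric.

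For a blackbox learner, let $I$ be the set of points whose counts are all zero. Guess according to the sign of $Z=N^{-1}\sum_{x\in I}\tau(\hat f(x))$. We have $|I|/N\to1$ in probability.

Under $\nu^+$, condition on the counts, the ordering and the learner's randomness. The types in $I$ are then i.i.d. from $\nu^+$ tilted by $\exp(-\mu\lambda)$, and this law converges to $\nu^+$. Dropping the nonnegative terms $\tau(\hat f(x))^2$ and applying Hoeffding's inequality gives

$$\frac1N\sum_{x\in I}\lambda_x\big(\tau(\hat f(x))-\tau(m(x))\big)^2\ge\mathbb E_{\nu^+}[\lambda\tau(m)^2]-2Z\,\mathbb E_{\nu^+}[\lambda\tau(m)]-o_{\mathbb P}(1).$$

If $Z\le0$, the middle term is nonnegative. Dividing by $N^{-1}\sum_x\lambda_x$ then shows that

$$\epsilon_{\rm PEHE}(\hat f)-\epsilon_U(F)-\epsilon_V(0)\ge2\delta-o_{\mathbb P}(1).$$

Again a wrong guess violates the guarantee, and the case of $\nu^-$ is symmetric.

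In both cases, the test is correct with probability at least $2/3-o(1)$ under each prior. This requires total variation at least $1/3-o(1)$, a contradiction. Taking $K=k$ proves the first claim. Since $K$ is arbitrary when $p$ is unknown, the second claim follows. ∎

### A.4 Proof of Theorem 5.1

By Corollary 4.4, we must decide when $\gamma_1\ge\gamma$. Use the coordinates $z_d=z_1-z_0$ and $z_s=z_1+z_0$. Then

$$V(z)=\beta(z_d^2+z_s^2),\qquad D(z)=(\sigma-1)z_d^2+\sigma z_s^2 .$$

Let $u=2e-1\in[-\rho,\rho]$, $\bar u=\mathbb Eu$ and $v=\bar u^2$. A law is 1-hidden exactly when $\mathbb E[m_s+um_d]=\mathbb E[m_d+um_s]=0$, that is, when

$$\operatorname{Cov}(u,m_d)=-(a_s+\bar ua_d),\qquad\operatorname{Cov}(u,m_s)=-(a_d+\bar ua_s).$$

If $v=\rho^2$, both covariances vanish, which forces $a=0$. Otherwise, $\operatorname{Var}u\le\rho^2-v$ and the Cauchy–Schwarz inequality give

$$\Psi(P,0)\ge\beta(a_d^2+a_s^2)+\frac{(\sigma-1)(a_s+\bar ua_d)^2+\sigma(a_d+\bar ua_s)^2}{\rho^2-v}.$$

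For every $a$ and every $|\bar u|<\rho$, equality is attained by a 1-hidden law with $u\in\{-\rho,\rho\}$ and $m$ affine in $u$.

Subtract $\gamma a_d^2$ and multiply by $\rho^2-v$. We find that $\gamma_1\ge\gamma$ exactly when

$$(G+\Lambda v)a_d^2+2\bar u(2\sigma-1)a_da_s+(H+\alpha v)a_s^2\ge0$$

for all $a$ and all $|\bar u|<\rho$. Since $H>0$, this is equivalent to

$$q(v):=(G+\Lambda v)(H+\alpha v)-(2\sigma-1)^2v\ge0\quad\text{on }[0,\rho^2]. \tag{4}$$

At the endpoints, $q(0)=GH$ and $q(\rho^2)=\sigma(\sigma-1)(1-\rho^2)^2>0$. So $G\ge0$ is necessary.

Given $G\ge0$, the function $q(v)/v$ decreases up to $v_0=\sqrt{GH/(\alpha\Lambda)}$ and increases afterwards. Its infimum over $v>0$ is

$$\big(\sqrt{\alpha G}+\sqrt{\Lambda H}\big)^2-(2\sigma-1)^2 .$$

If $v_0\ge\rho^2$, then (4) follows from $q(\rho^2)>0$. If $v_0<\rho^2$, then (4) holds exactly when this infimum is nonnegative. These are the two stated alternatives. ∎

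### A.5 Proof of Theorem 5.2

Let $u=2e-1$, and let $t_k(u)$ be the degree-$k$ Chebyshev polynomial evaluated at $u/\rho$, divided by $\cosh k\theta$. Then $t_k(1)=1$, and $|t_k|\le1/\cosh k\theta$ on $[-\rho,\rho]$. With $\Sigma=(A+B)/2-1>1$, we have

$$D(m)=\Sigma(m_0^2+m_1^2)+2m_0m_1 .$$

**Upper bound.** Let $u_i=\rho\cos(i\pi/k)$ for $0\le i\le k$. Lagrange interpolation gives weights $\ell_i$, of sign $(-1)^i$, such that $\sum_i\ell_iw(u_i)=w(1)$ whenever $\deg w\le k$. Taking $w=t_k$ shows that $\sum_i|\ell_i|=\cosh k\theta$.

Let $(u,\chi)=(u_i,(-1)^i)$ with probability $|\ell_i|/\cosh k\theta$. Then

$$\mathbb E[\chi\,w(u)]=w(1)/\cosh k\theta\qquad(\deg w\le k). \tag{5}$$

Set $m_0=\chi$ and $m_1=0$. This law is $k$-hidden by (5). It has $a_0=1/\cosh k\theta$ and $\operatorname{Var}m_0=a_0^2\sinh^2k\theta$. Hence $\Psi(P,0)/\tau(a)^2=\bar\gamma_k$.

**Lower bound.** Let $P$ be $(k+1)$-hidden. For every polynomial $w$ of degree at most $k+1$, we have

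$$\mathbb E[w(e)m_1]=w(0)a_1,\qquad\mathbb E[w(e)m_0]=w(1)a_0 .$$

Put $y_0=m_0+m_1/\Sigma$ and $y_1=m_1+m_0/\Sigma$. Then $\Sigma y_0^2\le D(m)$, $\Sigma y_1^2\le D(m)$, and

$$a_0=\mathbb E[e\,t_k(u)\,y_0],\qquad a_1=\mathbb E[(1-e)\,t_k(-u)\,y_1].$$

Adding absolute values and applying Jensen's inequality gives

$$\mathbb E\,D(m)\ge\Sigma\cosh^2(k\theta)\,(|a_0|+|a_1|)^2 .$$

Also $U(a)\le\frac A2(|a_0|+|a_1|)^2$ and $\Sigma\cosh^2k\theta-\frac A2=\bar\gamma_k-1$. Therefore

$$\Psi(P,0)=\mathbb E\,D(m)-U(a)+\tau(a)^2\ge(\bar\gamma_k-1)(|a_0|+|a_1|)^2+\tau(a)^2 .$$

This is at least $\bar\gamma_k\tau(a)^2$ when $\bar\gamma_k\ge1$. The claim about $k^*$ follows because $\gamma\ge1$. ∎

### A.6 Proof of Corollary 5.3

For the first claim, note that $\gamma=4A/(A-4)$. If $B/2\ge\gamma$, Theorem 5.2 gives $\gamma_1\ge\bar\gamma_0=B/2\ge\gamma$ for every $\eta$. If $B/2<\gamma$, then $\gamma_1\le\bar\gamma_1<\gamma$ for small $\eta$, because $\theta\to0$ as $\eta\to0$. Finally, $B/2\ge\gamma$ is equivalent to $4/A+8/B\le1$.

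For the second claim, setting $\beta=0$ in (4) gives

$$q(v)=\alpha(\alpha-1)(1-v)^2-\gamma(\rho^2-v)(\alpha-1+\alpha v).$$

The equivalence of (4) with $\gamma_1\ge\gamma$ holds for every value of $\gamma$. Substituting $y=v/(1-v)$ therefore yields

$$\gamma_1=\frac{\alpha(\alpha-1)}{\max_{y\ge0}\varphi(y)},\qquad\varphi(y)=\big(\rho^2-(1-\rho^2)y\big)\big(\alpha-1+(2\alpha-1)y\big).$$

The function $\varphi$ is a concave quadratic with $\varphi'(0)=\rho^2(3\alpha-2)-(\alpha-1)$.

- If $\rho\le1/2$, take $\alpha=1+4\rho^2$. Then $\varphi'(0)=3\rho^2(4\rho^2-1)\le0$, so the maximum is $\varphi(0)=(\alpha-1)^2/4$.
- If $\rho\ge1/2$, take $\alpha=1/(1-\rho)$. Then $\varphi'(0)=\alpha\rho(2\rho-1)(1+\rho)\ge0$, so the maximum is
$$\frac{(\alpha-1+\alpha\rho^2)^2}{4(1-\rho^2)(2\alpha-1)}=\frac{(\alpha-1)^2}{4}.$$

In both cases, $\gamma_1=4\alpha/(\alpha-1)$. The left side is nondecreasing in $\alpha$ and the right side is strictly decreasing. So these values of $\alpha=A/4$ are the exact thresholds. ∎

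### A.7 Proof of Theorem 5.4

Let $k'=2\lfloor k/2\rfloor$. In this setting,

$$\Psi(P,0)=B\,\tau(a)^2+(A+B-1)\operatorname{Var}\tau(m).$$

**Lower bound.** The polynomial $t_{k'}$ from Appendix A.5 is even, so it equals 1 at both $e=0$ and $e=1$. Every $k$-hidden law therefore has $\tau(a)=\mathbb E[t_{k'}(u)\tau(m)]$. The Cauchy–Schwarz inequality gives $\mathbb E\,\tau(m)^2\ge\tau(a)^2\cosh^2k'\theta$. Hence $\operatorname{Var}\tau(m)\ge\tau(a)^2\sinh^2k'\theta$.

**Upper bound.** By monotonicity, we may assume $k=k'+1$. Take $(u,\chi)$ from (5) at degree $k'$, and multiply $u$ by an independent uniform sign. If $k'=0$, take $u=0$ and $\chi=1$. The even part of a polynomial of degree at most $k$ has degree at most $k'$, so

$$\mathbb E[\chi\,w(u)]=\frac{w(1)+w(-1)}{2\cosh k'\theta}\qquad(\deg w\le k). \tag{6}$$

Start with $m_0=0$ and $m_1=\chi$. Let $W_1$ and $W_0$ be the spaces of polynomials in $e$, of degree at most $k$, that vanish at $e=0$ and at $e=1$ respectively. By (6), $\mathbb E[\chi w]=0$ on $W_0\cap W_1$. So

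$$w_0+w_1\mapsto\mathbb E[\chi\,w_1(e)]$$

is a well-defined linear functional on $W_0+W_1$. By interpolation, it can be written as $w\mapsto\sum_{i=0}^ky_iw(e_i)$ for distinct points $e_i\in[\eta,1-\eta]$.

For each $i$, add an atom of mass $\xi$ at $e=e_i$, $m_0=m_1=-y_i/\xi$, and then normalize. The new law satisfies $\mathbb E[w_0m_0+w_1m_1]=0$ for all $w_0\in W_0$ and $w_1\in W_1$, so it is $k$-hidden.

The added atoms have $\tau(m)=0$. As $\xi\to0$, we get $\tau(a)\to1/\cosh k'\theta$ and $\operatorname{Var}\tau(m)\to\tanh^2k'\theta$. This matches the lower bound. ∎
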